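# Most Large Games Are Determined by Their Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

One Nash equilibrium says little about the rewards behind it, and multi-agent inverse reinforcement learning usually compensates with restricted reward classes, noisy players or changing opponents. We ask how much is revealed by the other equilibria of the same game. For any fixed number of players with $n$ actions each and independent Gaussian rewards, we prove that with probability tending to one the Nash equilibria determine every reward, up to scale and terms the player cannot influence. The recovery is stable: a game in which these equilibria have regret $\epsilon$ is within $\mathrm{poly}(n)\,\epsilon$ of that form. Equilibria with supports of size $O(\log n/\log\log n)$ suffice, and this order is optimal. As a consequence, player-agnostic rewards can be learned from polynomially many demonstrations of a single game, provided that the demonstrations range over its small-support equilibria.

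## 1. Introduction

Inverse game theory tries to explain observed play by rewards under which that play is rational. The rewards are useful for two reasons: they describe what the agents want, and they predict what an agent will do against someone new. Both uses require the data to single out essentially one explanation.

Fu, Tacchetti, Perolat and Bachrach (2021) show how badly this can fail. From one equilibrium of Chicken, their method learns rewards that reproduce the demonstration but lose the conflict between the drivers. They remark that a second or third equilibrium might help. To obtain rewards that transfer to new opponents, which they call *player-agnostic*, they instead restrict the reward class, and they suggest collecting data across many games.

Their remark raises a question that, to our knowledge, has not been studied: **do the Nash equilibria of a typical game determine the game?**

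There are reasons to expect that they do not. A generic game has finitely many equilibria. Games with strictly dominant actions form an open set on which the unique equilibrium never changes. Even a large number of equilibria need not help, because a reward can be lowered freely at any joint action that no equilibrium plays. Finally, the opponents' strategies in the data are functions of the unknown rewards, so they cannot be treated as a random design.

We show that the answer is nevertheless yes for all but a vanishing fraction of large normal-form games. There are three contributions. First, we prove identification against arbitrary competing rewards, with a polynomial stability bound (Theorem 4.1). Second, we show that the support size needed is $\Theta(\log n/\log\log n)$ (Theorems 4.1 and 5.2). Third, we give a finite-sample estimator that treats each player separately and returns player-agnostic rewards (Theorem 6.1).

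| Work | Observed behavior | Main condition | What is recovered |
|---|---|---|---|
| This paper | Nash equilibria of one game | Large random game | Rewards up to equivalence |
| Fu et al. (2021) | One Nash equilibrium | Identifiable reward class | Reward parameters |
| Barbara et al. (2026) | One Nash equilibrium | Two players | Set of feasible rewards |
| Liao et al. (2026) | Quantal response | Zero-sum, rank condition | Reward parameters |
| Liu and Lin (2026) | Random-utility choices | Varied rivals and dynamics | Rewards up to a constant |
| Bergerault et al. (2026) | Quantal response | Learner controls the leader | Follower's incentives |

*Table 1: Sources of identification in inverse game theory.*

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the identification theorem, Section 5 gives lower bounds, and Section 6 applies the theorem to reward learning.

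## 2. Related Work

**Inverse game theory.** Waugh et al. (2011) and Kuleshov and Schrijvers (2015) rationalize equilibrium play in normal-form games. Barbara et al. (2026) find the optimal rates for estimating the set of rewards compatible with one equilibrium. Closest to our question, Freihaut and Ramponi (2025) show that this set is too large to be useful, and they define the smaller set of rewards compatible with *all* Nash equilibria. They then turn to entropy regularization. Theorem 4.1 determines their smaller set for typical large normal-form games.

**Identifiability.** Existing guarantees mostly use smoothed responses, whose choice probabilities reveal payoff differences. They combine these with rank conditions or outside variation (Rolland et al., 2022; Liao et al., 2026; Liu & Lin, 2026; Bergerault et al., 2026). Ziani et al. (2016) use equilibria of perturbed copies of a game. The idea that multiple equilibria can aid identification appears in the econometrics of incomplete-information games (Sweeting, 2009; de Paula & Tang, 2012). Here the players are exactly rational, the rewards are unrestricted, and we prove that the game itself supplies the required variation.

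**Equivalence of games.** Morris and Ui (2004) study games with identical best responses. Tewolde (2021) shows that an entrywise transformation preserving the equilibria of *every* game must be positive affine. Du (2008) shows that deciding whether two given games have the same equilibria is co-NP-hard. We obtain the affine conclusion from the equilibria of a single typical game.

**Random games.** McLennan (2005) and McLennan and Berg (2005) compute expected numbers of equilibria in the Gaussian model, and our first-moment calculations are of the same kind. Bárány et al. (2007) use random polytopes to find equilibria with supports of size two. Their observation that equilibria correspond to pairs of facets underlies our count. Identification needs more than existence: equilibria must pass through every prescribed set of a few actions, and their indifference equations must be well conditioned. For the conditioning we adapt the net and small-ball method for tall random matrices (Litvak et al., 2005).

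## 3. Preliminaries

### 3.1 Games and Reward Ambiguity

There are $N\ge2$ players, each with action set $[n]$. A game $R$ consists of rewards $R_i:[n]^N\to\mathbb R$, extended multilinearly to mixed strategies. The regret of a profile $\boldsymbol\pi$ is
$$\mathrm{Reg}(\boldsymbol\pi,R)=\max_i\max_b\,[R_i(b,\boldsymbol\pi_{-i})-R_i(\boldsymbol\pi)].$$
Nash equilibria are the profiles of regret zero. Let $\mathcal E_K(R)$ be the set of Nash equilibria in which every player uses at most $K$ actions.

Replacing $R_i(a)$ by $\lambda_iR_i(a)+g_i(a_{-i})$ with $\lambda_i>0$ gives a *strategically equivalent* game, which has the same best responses. Taking $\lambda_i=0$ makes player $i$ indifferent and also keeps every equilibrium. To remove $g_i$ we write
$$R_i^\circ(a)=R_i(a)-R_i(1,a_{-i}).$$
A reward is *normalized* if $R_i=R_i^\circ$ and $\|R_i\|_\infty=1$. The normalization of $R_i$ is $\bar R_i=R_i^\circ/\|R_i^\circ\|_\infty$.

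**Definition 3.1** (Fu et al., 2021). *An estimate $\hat R$ is $\epsilon$-player agnostic for $R$ if, for all $i$ and $\boldsymbol\pi_{-i}$,*
$$\big|\max_b\hat R_i(b,\boldsymbol\pi_{-i})-\max_bR_i(b,\boldsymbol\pi_{-i})\big|<\epsilon.$$

Behavior cannot reveal $\lambda_i$ or $g_i$, so we apply this definition to normalized rewards.

### 3.2 Random Games

In a *Gaussian game*, all $Nn^N$ rewards are independent standard normal variables. Up to scale, this is a uniformly random point on the sphere of games.

Throughout, $N$ is fixed and $n$ is sufficiently large. Put
$$\ell=\ln n,\qquad k_*=\ell/\ln\ell .$$
An event has *overwhelming probability* if it fails with probability $O(n^{-c})$ for every $c$. One example is $\|R\|_\infty\le\ell$. We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, and $X\approx Y$ when this holds in both directions. All $o(1)$ terms are uniform over the action sets and overlap sizes considered. Unmarked norms are Euclidean or operator norms. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$.

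### 3.3 The Kac–Rice Formula

Let $\Theta$ be a $d$-dimensional Riemannian manifold and $G$ a standard Gaussian vector. Let $F(\theta)=L(\theta)G+c(\theta)\in\mathbb R^d$, where $L$ and $c$ are smooth and every $L(\theta)$ has rank $d$. Write $p_\theta$ for the density of $F(\theta)$. Then, for every Borel function $\psi\ge0$,
$$\mathbb E\sum_{\theta:F(\theta)=0}\psi(\theta,G)=\int_\Theta p_\theta(0)\,\mathbb E\big[\psi(\theta,G)\,|\det\partial_\theta F|\ \big|\ F(\theta)=0\big]\,d\theta. \tag{1}$$
This is the coarea formula for the two projections of the manifold $\{(\theta,G):F=0\}$. Degenerate zeros are almost surely absent by Sard's theorem. See Azaïs and Wschebor (2009, Ch. 6) and Blum et al. (1998, Ch. 13).

## 4. From Equilibrium Sets to Rewards

Set $\kappa=6(N+4)$, $k=\lceil\kappa k_*\rceil$ and $C=4\kappa+11$.

**Theorem 4.1.** *With overwhelming probability, a Gaussian game $R$ has the following property. For every game $\hat R$ and every $\epsilon\ge0$ such that $\mathrm{Reg}(\boldsymbol\pi,\hat R)\le\epsilon$ for all $\boldsymbol\pi\in\mathcal E_{k+2}(R)$, there are $\lambda_1,\dots,\lambda_N\ge0$ with*
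$$\|\hat R_i^\circ-\lambda_iR_i^\circ\|_\infty\le n^C\epsilon\qquad\text{for all }i.$$
*In particular, every Nash equilibrium of $R$ is an equilibrium of $\hat R$ if and only if each $\hat R_i$ has the form $\lambda_iR_i+g_i(a_{-i})$ with $\lambda_i\ge0$.*

The competitor $\hat R$ need not be generic and may depend on $R$.

The proof has three steps. We first find many equilibria through any two prescribed actions of each of two players. We then show that the equilibria in which a player uses two given actions determine the reward difference between those actions up to a factor. Finally, we show that all these factors agree.

### 4.1 Equilibria Through Prescribed Actions

A *slice* consists of a row player, a column player, and a pure action $a_p$ for each remaining *passive* player $p$. When row $r$ and column $c$ are played, denote the row player's reward by $A(r,c)$ and the column player's by $B(c,r)$. Let $H_p(b;r,c)$ be the reward of passive player $p$ if she plays $b$ in place of $a_p$.

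A *root* is a pair $I_0$ of rows together with a pair $J_0$ of columns. A *candidate* $e=(I,J)$ consists of $k$ further rows and $k$ further columns. Write $\bar I=I\cup I_0$ and $\bar J=J\cup J_0$, and put
$$W_A=\begin{pmatrix}A_{\bar I\bar J}&-\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix},\qquad W_B=\begin{pmatrix}B_{\bar J\bar I}&-\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}.$$
When these matrices are invertible, let $y$ and $x$ be the first $k+2$ entries of the last columns of $W_A^{-1}$ and $W_B^{-1}$, extended by zeros to $\mathbb R^n$. Thus $y$ sums to one and makes the row player indifferent on $\bar I$, and $x$ does the same for the column player on $\bar J$.

**Definition 4.2.** *For $\sigma\in\{1,2\}$, a candidate is $\sigma$-robust if:*

- *$W_A$ and $W_B$ have inverses of norm at most $n^{2\kappa}/\sigma$;*
- *the entries of $x$ on $\bar I$ and of $y$ on $\bar J$ are at least $\sigma/n$;*
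- *at the profile $(x,y,(a_p))$, each player's unused actions earn at least $\sigma/n$ less than her used actions.*

The profile of a robust candidate belongs to $\mathcal E_{k+2}(R)$.

**Theorem 4.3.** *With overwhelming probability, every slice and root has at least $n^{3/2}$ candidates that are 2-robust and whose rectangles $I\times J$ are pairwise disjoint.*

*Proof.* Put $\eta=1/\ln\ell$ and $\omega=\ell^{-3}$, and define $\tau$ by $\bar\Phi(\tau)=k/n$. Then $\tau^2=(2+o(1))\ell$ and $\phi(\tau)=(1+o(1))\tau k/n$. For every constant $c>0$, the choice of $k$ gives
$$c^k\approx\ell^c\approx\eta^k\approx1,\qquad k^{k/2}\approx\ell^{k/2}\approx\tau^k\approx n^{\kappa/2}. \tag{2}$$
Fix a slice and a root.

**Step 1: a sufficient event.** Let $\Theta_J$ be the $(k+2)$-dimensional manifold of triples $\theta=(u,w,t)$ such that
$$u\in\mathbb R^J,\quad\|u\|=1,\quad u_c>\sqrt{(1-\eta)/k}\ \ (c\in J),\qquad w\in(\omega,2\omega)^{J_0},\qquad t\in(\tau,\tau+\omega).$$
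Here $(u,w)$ is an unnormalized column strategy with very little weight on the root. Define
$$F(\theta)=A_{\bar IJ}u+A_{\bar IJ_0}w-t\mathbf 1 .$$
The absolute Jacobian of $F$ is $D=|\det[A_{\bar IJ}Q,\ A_{\bar IJ_0},\ \mathbf 1]|$, where the columns of $Q$ are an orthonormal basis of $u^\perp$.

Let $G_A^+(e)$ be the event that $F$ has a zero with $1<D<\ell^{k/2}$. Such a zero is unique, because $D>0$ forces the kernel of $[A_{\bar I\bar J},-\mathbf 1]$ to be a line. Let $G_A(e)$ require in addition that $A_{rJ}u<\tau-1/\ell$ for all $r\notin\bar I$. Define $G_B(e)$ symmetrically, with unit vector $v\in\mathbb R^I$.

When both events hold, set
$$Z_p(b)=\sum_{r\in I,\,c\in J}v_ru_cH_p(b;r,c).$$
Call $e$ *good* if, moreover, each passive player has $Z_p(a_p)>\tau$ and $Z_p(b)<\tau-1/\ell$ for all $b\ne a_p$.

We claim that good candidates are 2-robust when $\|R\|_\infty\le\ell$. Let $\Sigma\in[1,2\sqrt k]$ be the sum of the entries of $(u,w)$. Multiply $W_A$ on the right by the matrix whose columns are an orthonormal tangent basis of $\Theta_J$ followed by $(u,w,t)$. This matrix has determinant $\pm1$, and the last column of the product is $(0,\Sigma)$. Hence $|\det W_A|=\Sigma D>1$. By Hadamard's inequality, the cofactors of $W_A$ are at most $(\ell\sqrt{k+2})^{k+2}\approx n^{3\kappa/2}$ in absolute value. This gives the bound on $W_A^{-1}$.

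The entries of $y=(u,w)/\Sigma$ are at least $\omega/(2\sqrt k)$. The same arguments apply to $W_B$ and $x$. The root weights contribute $O(\ell\omega\sqrt k)=o(1/\ell)$ to any unnormalized expected reward. After normalization, every margin is therefore at least $1/(8k\ell)$. This proves the claim.

**Step 2: conditioning.** Fix an integer $L$, and put $m=\lfloor(n-2)/L\rfloor$. Choose disjoint blocks $U_1,\dots,U_L$ of non-root rows and $V_1,\dots,V_L$ of non-root columns, each of size $m$.

Condition on the *root data* $A(\cdot,J_0)$ and $B(\cdot,I_0)$. Let $\Lambda(I)$ be the three-dimensional volume spanned by the columns of $[A_{\bar IJ_0},\mathbf 1]$. Call $I$ *admissible* if $\Lambda(I)\ge1$, and define admissibility of $J$ symmetrically.

With overwhelming probability, the root data are bounded by $\ell$ and at least half the $k$-subsets of each block are admissible. To see the second assertion, note that $\Lambda(I)$ is at least twice the area of any triangle formed by the points $A(r,J_0)\in\mathbb R^2$, $r\in I$. So $I$ is admissible if these points meet each of the unit discs centered at $(0,0)$, $(10,0)$ and $(0,10)$. With probability $1-e^{-\Omega(n)}$, each disc holds a constant fraction of each block. A random $k$-subset then misses a disc with probability $e^{-\Omega(k)}$.

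Fix such root data. In particular, $\Lambda(I)\le\ell^4$. Steps 3 and 4 concern admissible candidates with $I\subseteq U_\nu$ and $J\subseteq V_\nu$ for one index $\nu$. Let $X$ be the number of these that are good.

**Step 3: the first moment.** The equation $F(\theta)=0$ prescribes each $A_{rJ}u$, $r\in\bar I$, to be a number within $5\ell^{-2}$ of $\tau$. The density of $F(\theta)$ at zero is thus $\approx q$, where $q=\phi(\tau)^{k+2}$.

The matrix $A_{\bar IJ}Q$ is independent of $F(\theta)$. Consequently $D$ has the conditional law of $\Lambda(I)|\det\Gamma|$, where $\Gamma$ is a standard Gaussian matrix of order $k-1$. For $\Delta=\mathbb E|\det\Gamma|$, the standard formulas are
$$\Delta\cdot\mathrm{vol}(S^{k-1})=2(2\pi)^{(k-1)/2},\qquad \Delta=e^{O(k)}k^{k/2},\qquad\mathbb E(\det\Gamma)^2=(k-1)!.$$
The restriction $1<D<\ell^{k/2}$ removes at most $1+\Lambda(I)^2k^k\ell^{-k/2}$ from $\mathbb ED$. This is $o(\Lambda(I)\Delta)$, because $k/\ell\to0$.

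The rows outside $\bar I$ are independent of these variables. They satisfy their inequalities with probability $\Phi(\tau-1/\ell)^{n-k-2}=e^{-O(k)}\approx1$.

If all coordinates of a standard Gaussian vector lie in $(\sqrt{1-\eta},1)$, its direction is an allowed $u$. The allowed directions therefore occupy at least a fraction $(c\eta)^k\approx1$ of the sphere, for some constant $c>0$. Now (1) and (2) give
$$\Pr(G_A(e))\approx\Pr(G_A^+(e))\approx q,\qquad \mathrm{vol}(\Theta_J)\,\ell^{k/2}\approx1. \tag{3}$$

Given $A$ and $B$, the $Z_p(b)$ are independent standard normals. Each passive player meets her condition with probability $(k/n)\Phi(\tau-1/\ell)^{n-1}\approx1/n$. Put $M=\binom mk\approx(n/k)^k$. Then
$$Mq\approx n^{\kappa/2-2},\qquad \mu:=\mathbb EX\approx M^2q^2n^{2-N}\approx n^{\kappa-N-2}. \tag{4}$$

**Step 4: the second moment.** For two candidates $e,e'$, let $i=|I\cap I'|$ and $j=|J\cap J'|$. Let $\mu^2T_{ij}$ be the expected number of ordered pairs of good candidates with these overlaps. Given $I$, the number of choices of $I'$ is at most $\binom ki\binom{m-i}{k-i}\lesssim(k/n)^iM$. Hence
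$$T_{ij}\lesssim a_{ij}\,b_{ij}\,c_{ij},\qquad a_{ij}:=\Big(\frac kn\Big)^i\max_{e,e'}\frac{\Pr(G_A(e)\cap G_A(e'))}{q^2},$$
where the maximum is over pairs with these overlaps. The factor $b_{ij}$ is the analogous quantity for $B$. The factor $c_{ij}$ is $n^{2(N-2)}$ times the supremum of the probability, given $A$ and $B$, that the passive conditions of both candidates hold. We bound these factors in turn.

*Suppose $j<k$.* Apply (1) to $(F,F')$ on $\Theta_J\times\Theta_{J'}$. By Cauchy–Schwarz on $J\cap J'$, the inner product $\rho=u\cdot u'$ satisfies $0\le\rho\le1-(1-\eta)(1-j/k)$. Thus
$$\beta:=\frac{1-\rho}{1+\rho}\ge(1-2\eta)\frac{k-j}{k+j},\qquad 1-\rho^2\ge\beta\ge\tau^{-2}.$$
Each of the $i+2$ shared rows contributes a bivariate normal density with correlation $\rho$. Both of its arguments are within $5\ell^{-2}$ of $\tau$, so it is at most
$$O(1)\,(1-\rho^2)^{-1/2}e^{-\tau^2(1+\beta)/2}\le O(1)\,\phi(\tau)^2\,\frac nk\,e^{-\tau^2\beta/2}.$$
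Each unshared row contributes $O(\phi(\tau))$. At the zeros being counted, the Jacobian is $DD'<\ell^k$. Using (3), we obtain
$$a_{ij}\lesssim n^{\,2-(1-o(1))(i+2)\frac{k-j}{k+j}}\qquad(j<k). \tag{5}$$

*Suppose $j=k$.* On $G_A(e')$, each row $r\in I'\setminus I$ has $\|A_{rJ}\|\ge\tau-1$. The chi-square bound $\Pr(\chi_k^2\ge z)\le(ez/k)^{k/2}e^{-z/2}$, valid for $z\ge k$, shows with (2) that this has probability at most $n^{-1+o(1)}$. These $k-i$ events and $G_A^+(e)$ are independent. Therefore
$$a_{ik}\lesssim\frac{n^{o(1)(k-i)}}{Mq}\le n^{o(1)(k-i)}. \tag{6}$$
Bounds (5) and (6) hold for $b_{ij}$ with the roles of $i$ and $j$ exchanged.

*The passive players.* The variables $Z_p(a_p)$ of the two candidates have correlation $\varrho=(u\cdot u')(v\cdot v')\le j/k+\eta$. Both exceed $\tau$ with probability at most $\min\{k/n,\ e^{-\tau^2/(1+\varrho)}\}$. So $c_{ij}\lesssim n^{N-2}$ always, and $c_{ij}\lesssim1$ when $j$ is bounded.

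Now put $s=i+j$ and $S=5(N+4)$. There are four cases.

1. If $s\le S$, then (5) gives $T_{ij}\lesssim n^{-s}$.
2. If $S<s<2k-S$ and $i,j<k$, then
$$(i+2)\frac{k-j}{k+j}+(j+2)\frac{k-i}{k+i}\ge\frac{ks-2ij}{2k}\ge\frac{s(2k-s)}{4k}\ge\frac S4 .$$
Hence $T_{ij}\lesssim n^{N+2-S/5}=n^{-2}$.
3. If $s<2k-S$ and $j=k$, then $k-i>S$. Use (6) for $a_{ij}$ and (5) for $b_{ij}$ to get $T_{ij}\lesssim n^{N-(k-i)/3}\le n^{-2}$. The case $i=k$ is symmetric.
4. If $s\ge2k-S$, each $e$ has at most $(kn)^S$ partners with overlaps $(i,j)$. By (4), $T_{ij}\lesssim n^S/\mu\approx n^{-2}$.

Summing over the $(k+1)^2$ possible overlaps gives
$$\sum_{i+j\ge1}T_{ij}\lesssim n^{-1},\qquad\sum_{i+j\ge2}T_{ij}\lesssim n^{-2}. \tag{7}$$

**Step 5: disjointness and amplification.** Given the root data, goodness of $e$ depends only on $A(\cdot,J)$, $B(\cdot,I)$ and the arrays $H_p(\cdot;I,J)$. Candidates with $i=j=0$ are therefore independent, and (7) gives $\mathrm{Var}\,X\lesssim\mu^2/n$.

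Let $Y$ count ordered pairs of good candidates whose rectangles meet, including equal pairs. Such pairs have $i,j\ge1$, so $\mathbb EY\lesssim\mu^2/n^2$. By the inequalities of Chebyshev and Markov, $X\ge\mu/2$ and $Y\le\mu^2n^{-7/4}$ with probability at least $1-n^{-1/5}$. Turán's theorem then yields at least $X^2/Y\ge n^{3/2}$ good candidates with disjoint rectangles.

The $L$ pairs of blocks use disjoint random variables, so all of them fail with probability at most $n^{-L/5}$. There are at most $N^2n^{N+2}$ choices of slice and root. Since $L$ is arbitrary, a union bound and Step 1 complete the proof. □

### 4.2 The Indifference Equations Are Well Conditioned

If the row player uses both $r$ and $r'$ in an equilibrium of a slice, then the column strategy is orthogonal to
$$d_{rr'}=A(r,\cdot)-A(r',\cdot).$$
We show that these strategies span $d_{rr'}^\perp$, with a quantitative bound.

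The difficulty is that the same rewards decide both which supports carry equilibria and what the equilibrium probabilities are. We separate these roles by revealing the rewards only to finite precision. The leading digits fix a family of supports, and the remaining digits move their probabilities independently.

Put $h=n^{-4\kappa-5}$ and $\delta=h/(8n^3)$.

**Theorem 4.4.** *With overwhelming probability, the following holds for every slice, all rows $r\ne r'$, and every unit vector $z\perp d_{rr'}$. Some 1-robust candidate with $I_0=\{r,r'\}$ has a column strategy $y$ satisfying $|z\cdot y|\ge\delta/2$.*

*Proof.* Partition the space of games into cubes of side $h$. Call a cube *rich* if it contains a game $R^0$ that satisfies $\|R^0\|_\infty\le\ell$ and the conclusion of Theorem 4.3. With overwhelming probability, $R$ lies in a rich cube.

Fix a rich cube, one such $R^0$, and its families of candidates. Condition on $R$ lying in this cube. The entries of $R$ remain independent, and each has density at most $2/h$.

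Let $W$ be either matrix of a candidate in these families, and let $W^0$ be its value at $R^0$. Throughout the cube, $\|W-W^0\|\le(k+2)h$. The Neumann series gives
$$\|W^{-1}\|\le n^{2\kappa},\qquad\|W^{-1}-(W^0)^{-1}\|\le n^{-4}. \tag{8}$$
So $x$ and $y$ move by at most $n^{-4}$, and expected rewards move by $o(1/n)$. Every candidate in the families is thus 1-robust throughout the cube.

Fix a slice and $I_0=\{r,r'\}$, and condition on these two rows of $A$. Almost surely $d=d_{rr'}\ne0$. Put $\tilde d=d/\|d\|$, and fix a unit vector $z\perp d$. Lagrange's identity gives
$$\sum_{c<c'}(z_c\tilde d_{c'}-z_{c'}\tilde d_c)^2=1 .$$
We can therefore choose $J_0=\{c,c'\}$ so that the functional $\zeta(v)=v_c\tilde d_{c'}-v_{c'}\tilde d_c$ has $|\zeta(z)|\ge1/n$. Note that $\zeta(d)=0$ and $|\zeta(v)|\le2\|v\|_\infty$.

Condition also on the columns $J_0$ of $A$. For a candidate $e$ in the family of $(I_0,J_0)$, the number $f_e=z\cdot y$ now depends only on $A_{IJ}$. The rectangles are disjoint, so the $f_e$ are independent. We claim that
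$$\Pr(|f_e|\le\delta)\le1/2. \tag{9}$$

The row vector $(z_{\bar J}^\top,0)W_A^{-1}$ has last entry $f_e$. Call its other entries $\alpha_b$, for $b\in\bar I$. Multiplying by $W_A$ gives $\sum_b\alpha_b=0$ and
$$z_{\bar J}=\alpha_r\,d_{\bar J}+\sum_{b\in I}\alpha_b\,(A_{b\bar J}-A_{r'\bar J})+f_e\mathbf 1 .$$
Applying $\zeta$ yields
$$1/n\le4(\ell+1)\sum_{b\in I}|\alpha_b|+2|f_e|.$$
At any given value of $A_{IJ}$, one of the numbers $|f_e|$ and $|\alpha_b|$, $b\in I$, is therefore at least $2n^{-2}$. By (8), that same number is at least $n^{-2}$ for every value of $A_{IJ}$ in the cube.

If that number is $|f_e|$, then (9) is immediate. Otherwise it is $|\alpha_b|$ for a fixed $b\in I$. For any $c''\in J$, differentiating the inverse matrix gives
$$\frac{\partial f_e}{\partial A(b,c'')}=-\alpha_b\,y_{c''}.$$
This derivative has constant sign and absolute value at least $n^{-3}$. With the other entries fixed, the condition $|f_e|\le\delta$ confines $A(b,c'')$ to an interval of length at most $2\delta n^3$. That interval has probability at most $4\delta n^3/h=1/2$, which proves (9).

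For our fixed $z$, all the $|f_e|$ are at most $\delta$ with probability at most $2^{-n^{3/2}}$. This bound survives averaging over the columns $J_0$. The unit sphere of $d^\perp$ has a $\delta/2$-net of size at most $(1+4/\delta)^n=e^{O(n\ell)}$. Take a union bound over this net, and then over slices and pairs of rows. Since $\|y\|\le1$, passing from the net to the sphere loses at most $\delta/2$. □

### 4.3 A Common Scale

*Proof of Theorem 4.1.* Fix a player $i$. A *line* is a set of $n$ joint actions of her opponents, obtained by varying one opponent's action. Lines correspond to the slices in which $i$ is the row player.

Assume $\|R\|_\infty\le\ell$, the conclusion of Theorem 4.4, and the following two properties.

- **(a)** On every line and for every $r\ge3$, the $n\times2$ matrix $[d_{r2},d_{21}]$ has least singular value at least $1$.
- **(b)** For every $a_{-i}$, some $r$ has $|R_i^\circ(r,a_{-i})|\ge1$.

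Both fail with probability $e^{-\Omega(n)}$. For (a), the Gram matrix divided by $n$ concentrates around $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. For (b), condition on $R_i(1,a_{-i})$ and use independence over $r$.

Let $\hat R$ satisfy the hypothesis. On a given line, decompose its row differences as
$$\hat d_{rr'}=\lambda_{rr'}d_{rr'}+z_{rr'},\qquad z_{rr'}\perp d_{rr'}.$$
A robust equilibrium with $I_0=\{r,r'\}$ plays both rows with probability at least $1/n$. Its regret under $\hat R$ is at most $\epsilon$, so both rows are within $n\epsilon$ of a best response. Hence $|z_{rr'}\cdot y|=|\hat d_{rr'}\cdot y|\le n\epsilon$. Theorem 4.4 gives
$$\|z_{rr'}\|\le\epsilon_1:=2n\epsilon/\delta .$$

The identity $d_{r1}=d_{r2}+d_{21}$ also holds for $\hat d$. It follows that
$$\|(\lambda_{r2}-\lambda_{r1})d_{r2}+(\lambda_{21}-\lambda_{r1})d_{21}\|\le3\epsilon_1 .$$
By (a), $|\lambda_{r1}-\lambda_{21}|\le3\epsilon_1$. Write $\lambda_{\mathcal L}$ for the value of $\lambda_{21}$ on the line $\mathcal L$. Since $\|R_i^\circ\|_\infty\le2\ell$,
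$$|\hat R_i^\circ-\lambda_{\mathcal L}R_i^\circ|\le7\ell\epsilon_1\qquad\text{on }[n]\times\mathcal L .$$

If two lines meet, then (b) at their common point gives $|\lambda_{\mathcal L}-\lambda_{\mathcal L'}|\le14\ell\epsilon_1$. Any two lines are joined by a chain with at most $N$ such meetings. So a single $\lambda$ satisfies
$$\|\hat R_i^\circ-\lambda R_i^\circ\|_\infty\le\epsilon_2:=35N\ell^2\epsilon_1 .$$

Suppose $\lambda<0$. At any robust equilibrium, an unused action of player $i$ then gains at least $|\lambda|/n-2\epsilon_2$ under $\hat R$. Thus $|\lambda|\le n(\epsilon+2\epsilon_2)$, and replacing $\lambda$ by zero adds at most $2\ell n(\epsilon+2\epsilon_2)$ to the error.

In either case the error is $O(\ell^3n^{4\kappa+10})\,\epsilon\le n^C\epsilon$. The last assertion of the theorem follows from the case $\epsilon=0$ and Section 3.1. □

## 5. How Much Must Be Observed

We now show that the support size in Theorem 4.1 is optimal up to a constant factor. The following count will also be used in Section 6.

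**Lemma 5.1.** *Fix $\xi>0$, and let $K\le(\xi+o(1))k_*$. A Gaussian game satisfies $\mathbb E|\mathcal E_K(R)|\lesssim n^{N\xi/2}$.*

*Proof.* Fix supports $I_i$ of sizes $k_i\le K$, and put $s=\sum_ik_i$. Rescale each strategy to a unit vector $u_i$ with positive entries on $I_i$. An equilibrium with these supports gives a zero of the $s$ functions
$$R_i(b,u_{-i})-t_i\qquad(b\in I_i),$$
at which $R_i(b,u_{-i})\le t_i$ for all $b\notin I_i$. The variables $(u,t)$ range over an $s$-dimensional manifold.

At a fixed point, the values $R_i(b,u_{-i})$ and their derivatives along orthonormal tangent directions of the opponents' spheres are independent standard normals. The rows of the Jacobian are therefore independent of each other and of the values, and each has expected squared norm at most $s$. By Hadamard's inequality, the expected absolute Jacobian is at most $s^{s/2}$.

The product of the spheres has volume at most $e^{O(s)}\prod_ik_i^{-k_i/2}$, and $s^s\le N^s\prod_ik_i^{k_i}$. By (1), the expected number of equilibria with support sizes $(k_i)$ is thus at most
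$$e^{O(s)}\prod_i\binom n{k_i}\int\phi(t)^{k_i}\Phi(t)^{n-k_i}\,dt .$$

For $t\le2\sqrt\ell$ we have $\phi(t)\le3\sqrt\ell\,\bar\Phi(t)$. The beta integral gives $\binom n{k_i}\int\bar\Phi^{k_i-1}\Phi^{n-k_i}\phi\,dt=1/k_i$. This range therefore contributes at most $(3\sqrt\ell)^{k_i}$ to the $i$th factor. The range $t>2\sqrt\ell$ contributes at most $\binom n{k_i}n^{-2k_i}\le1$.

Summing over the support sizes gives at most $K^Ne^{O(K)}\ell^{NK/2}\lesssim n^{N\xi/2}$. □

**Theorem 5.2.** *Fix $0<\xi<2$, and let $K\le\xi k_*$. With probability tending to one, there is a set containing a $1-o(1)$ fraction of all joint actions on which the rewards can be lowered arbitrarily without destroying any equilibrium in $\mathcal E_K(R)$. In particular, $\mathcal E_K(R)$ does not determine $R$ in the sense of Theorem 4.1.*

*Proof.* Each equilibrium in $\mathcal E_K(R)$ plays at most $K^N$ joint actions. By Lemma 5.1 and Markov's inequality, together they play $o(n^N)$ joint actions with probability tending to one. Lowering rewards elsewhere leaves the expected reward of every used action unchanged, and it cannot improve an unused action.

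Lowering just one entry of $R_i$ changes $R_i^\circ(\cdot,a_{-i})$ for exactly one $a_{-i}$. The result is almost surely not a multiple of $R_i^\circ$. □

The number of observed equilibria must also grow with the game.

**Proposition 5.3.** *For $n\ge3$, no game is determined in the sense of Theorem 4.1 by fewer than $n^{N-1}$ of its equilibria. With overwhelming probability, some $Nn^N$ or fewer equilibria determine a Gaussian game when $\epsilon=0$.*

*Proof.* With fewer than $n^{N-1}$ observations, some nonzero function $\psi(a_{-i})$ has mean zero under every observed $\boldsymbol\pi_{-i}$. Adding $f(a_i)\psi(a_{-i})$ to $R_i$ preserves the observed equilibria for every $f$. The resulting arrays $\hat R_i^\circ$ fill an affine space of dimension $n-1\ge2$, which no ray contains.

For the second claim, the proof of Theorem 4.1 with $\epsilon=0$ uses only linear indifference equations and one inequality per player. For each player, keep a basis of the equations, which has fewer than $n^N$ members, together with that inequality. □

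## 6. Applications

### 6.1 Player-Agnostic Rewards from a Single Game

Suppose the same game is played in independent sessions. Each session settles on a uniformly random member of $\mathcal E_{k+2}(R)$, and the observer sees independent joint actions drawn from it. Like the reduction of Fu et al. (2021), the following estimator handles one player at a time and never solves a game.

> **Algorithm 1: Reward recovery from many equilibria**
>
> 1. In each session, compute each player's empirical strategy. Call the resulting profile $\hat{\boldsymbol\pi}$.
> 2. For each player $i$, return a normalized $\hat R_i$ that minimizes the maximum of $\hat R_i(b,\hat{\boldsymbol\pi}_{-i})-\hat R_i(\hat{\boldsymbol\pi})$ over sessions and actions $b$.

Step 2 takes at most $2n^N$ linear programs per player, one for each entry and sign at which the norm can be attained. The algorithm thus runs in time polynomial in $n$ and the amount of data.

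**Theorem 6.1.** *Let $R$ be a Gaussian game and $0<\epsilon<1$. Run Algorithm 1 on $n^{N\kappa+1}$ sessions, each with at least $n^{2C+5}\epsilon^{-2}$ plays. With probability $1-o(1)$, it returns rewards with $\|\hat R_i-\bar R_i\|_\infty<\epsilon$ for every $i$. In that event, $\hat R$ is $\epsilon$-player agnostic for $\bar R$, and a best response under $\hat R_i$ to any opponents is $2\epsilon$-optimal under $\bar R_i$.*

*Proof.* By Theorem 4.3 and Lemma 5.1, $1\le|\mathcal E_{k+2}(R)|\le n^{N\kappa}$ with probability $1-o(1)$. The sessions then miss some equilibrium with probability at most $n^{N\kappa}e^{-n}$.

Put $\epsilon_0=\epsilon n^{-C-1}$. By Hoeffding's inequality, each empirical action frequency is within $\epsilon_0/n$ of its mean, except with probability $2e^{-2n}$. So all empirical strategies are within $\ell_1$-distance $\epsilon_0$ of the true ones with probability $1-o(1)$. For normalized rewards, this changes regrets by at most $2N\epsilon_0$.

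The game $\bar R$ is feasible in Step 2, with objective at most $2N\epsilon_0$. Hence $\hat R$ has regret at most $4N\epsilon_0$ throughout $\mathcal E_{k+2}(R)$. Theorem 4.1 gives $\lambda_i\ge0$ with
$$\|\hat R_i-\lambda_i\bar R_i\|_\infty\le4N\epsilon/n .$$
Both $\hat R_i$ and $\bar R_i$ have norm one, so $|\lambda_i-1|\le4N\epsilon/n$. The total error is at most $8N\epsilon/n<\epsilon$. The remaining claims follow because every expected reward is then accurate to within $\epsilon$. □

### 6.2 Cooperative and Competitive Explanations

The Chicken experiment shows that one equilibrium can make a conflict look cooperative. In a typical large game, the full equilibrium set rules out this mistake and its zero-sum counterpart.

**Corollary 6.2.** *With overwhelming probability, the following holds for a Gaussian game $R$. If $\hat R$ retains all equilibria in $\mathcal E_{k+2}(R)$ and $\hat R_i=\pm\hat R_j$ for two distinct players, then $\hat R_i^\circ=\hat R_j^\circ=0$.*

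*Proof.* Theorem 4.1 gives $\lambda_iR_i+g_i=\pm(\lambda_jR_j+g_j)$. Taking a difference in $a_i$ and then in $a_j$ removes both $g_i$ and $g_j$. The resulting arrays of double differences of $R_i$ and $R_j$ are independent Gaussian vectors whose covariances have rank at least two. They are almost surely linearly independent, so $\lambda_i=\lambda_j=0$. □

## 7. Conclusions and Future Work

In most large normal-form games, the Nash equilibria carry as much information about the rewards as the entire best-response correspondence. That information is already present, with polynomial stability, in equilibria with supports of size $\Theta(\log n/\log\log n)$. A population that reaches these equilibria therefore reveals rewards that transfer to arbitrary opponents.

The results have limitations. They are asymptotic, the exponents are not optimized, and the estimates take effect only for very large $n$. The proof uses independent Gaussian rewards, and some assumption on the joint distribution is necessary, since a generic zero-sum game has only one equilibrium. Theorem 6.1 also assumes that the sessions spread over the equilibria, whereas real populations may favor a few.

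Several questions remain. Is $2\ln n/\ln\ln n$ the exact threshold for the support size? Can $O(n^{N-1})$ equilibria with large supports meet the lower bound of Proposition 5.3? Do the stationary equilibria of a typical Markov game determine its rewards up to scale and potential shaping?
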